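\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\one}{\mathbf e}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\dist}{dist}

\title[Sharp Error Bounds for Delayed On/Off Control]{Sharp Discretization Error Bounds for Stochastic On/Off Control with Delayed Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an on/off system with warm-up time $\tau$ and switching cost $c$
that serves an exogenous random demand. Bayer, Tempone and Wilkosz proved that
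the optimal cost on a control grid converges to the continuous-time value as
the mesh $h$ tends to zero. For a system that starts Off, we determine the exact
worst-case ratio of the two costs over all horizons, grids and demand processes,
for all $h>0$ and $\tau,c\ge0$. We also find the exact worst-case long-run error
per unit time on uniform grids, when $h$ divides $\tau$ or is small. Both worst
cases are approached by one-dimensional Gaussian diffusions. For nondegenerate
Ornstein--Uhlenbeck dynamics, a monotone violation set and a sufficiently long
horizon, the error on fine uniform grids has exact order $h/\sqrt{h+\tau+c}$.
\end{abstract}

\maketitle

\section{Introduction}

An industrial air-conditioning plant has to run for some time before it
delivers any service. Its operator must therefore anticipate demand, and usually
does so at a fixed list of decision dates. Information that arrives between two
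dates cannot be used until the next one. This paper determines how much that
restriction can cost.

We use the model of Bayer, Tempone and Wilkosz \cite{btw}. After every
activation the plant warms up for a time $\tau$, and the operator pays
\begin{itemize}
\item $C_1$ per unit time while the plant is On,
\item $C_2$ per unit time while service is required but not delivered,
\item $c$ for every switch.
\end{itemize}
We assume $0<C_1<C_2$; if $C_2\le C_1$, starting the plant never pays. Let $V$
be the optimal cost, and let $V^D$ be the optimal cost when switching is
restricted to a grid $D$ of mesh at most $h$. The main theorem of \cite{btw}
(Theorem~3 there) states that $V^D\to V$ as $h\to0$. It assumes that $\tau,c>0$
and that service is required while a diffusion lies in an open Lipschitz set on
whose boundary it spends no time. It gives no rate.

Rates are known for related problems without delay. For optimal switching of
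controlled diffusions with Lipschitz data, Gassiat, Kharroubi and Pham \cite{gkp}
obtain the order $h^{1/2}$ for constant switching costs and
$(h\log(1/h))^{1/2}$ in general. The recent error analysis in \cite{lm} builds on
their bound; see \cite{cr} for the approach by reflected BSDEs. In optimal
stopping, order $h$ holds for semiconvex payoffs \cite{bp}, and Dupuis and Wang
\cite{dw} identify the leading coefficient for one-dimensional perpetual
problems. Delayed interventions and their approximation are studied in
\cite{bruder,ps,perninge}. In the present model, postponing every switch to the
next grid point, as in \cite{gkp,btw}, readily gives an error $O(h/c)$. That
argument does not give the right constant, degenerates as $c\to0$, and provides
no lower bound.

Our contributions are the following. Put
\begin{equation}\label{eq:K}
K_0=C_1\tau+2c,\qquad K_1=\frac{C_2}{C_2-C_1}(C_1\tau+c),\qquad K=\min\{K_0,K_1\},
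\end{equation}
and
\begin{equation}\label{eq:rho}
\rho(h)=\frac{K+C_2h}{K+C_1h},\qquad
\Gamma(h)=\frac{C_1(C_2-C_1)\,h}{K_0+C_2h}.
\end{equation}
First, for a plant that starts Off and a horizon $T$, we prove
\[
V\le V^D\le\rho(h)V,\qquad V^D-V\le\Gamma(h)\,(T+2c/C_1)
\]
(Theorem~\ref{thm:main}). Other initial states add at most $C_1h$. These bounds
hold for every grid, all $\tau,c\ge0$ and every exogenous demand process, with no
Markov or regularity assumption.

Second, the constants are best possible, already among the diffusion models of
\cite{btw} in dimension one (Theorem~\ref{thm:sharp}). For $\rho(h)$ this is true
for all values of the parameters. For $\Gamma(h)$ we prove it under a condition
that holds whenever $h$ divides $\tau$ or $h\le K_0/(C_2-C_1)$.

Finally, we fix a nondegenerate forecast-tracking Ornstein--Uhlenbeck model.
If the violation set is increasing (for example, too hot or too humid) and the
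horizon is long enough for switching to pay, then on fine uniform grids
\[
V^D-V\asymp\frac{h}{\sqrt{h+\tau+c}},
\]
uniformly in $h$, $\tau$ and $c$ (Theorem~\ref{thm:ou}). The upper bound also
covers the rectangular comfort region of \cite{btw}. We do not prove the lower
bound for that region.

Section~2 fixes the setting. Section~3 proves the general bounds, and Section~4
shows that they are optimal. Section~5 treats fixed diffusion models. One
approximation argument is deferred to the appendix.

\section{Formulation of the Delayed Switching Problem}

Fix $T>0$, $0<C_1<C_2$, $\tau,c\ge0$ and an initial clock value $z_0\ge0$. We
work on a probability space with a right-continuous filtration $(\G_t)$. The
\emph{demand} is a progressively measurable process $\xi$ with values in
$\{0,1\}$, which does not depend on the control.

A \emph{control} is an adapted $\{0,1\}$-valued process $\alpha$, left
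continuous with right limits, with $\alpha_0=\ind_{\{z_0>0\}}$. Its number of
switches, its clock and its operational indicator are
\begin{gather*}
\sw(\alpha)=\sum_{t\in[0,T)}|\alpha_{t+}-\alpha_t|,\qquad
\zeta_t=t-\sup\bigl(\{-z_0\}\cup\{s\in[0,t]:\alpha_s=0\}\bigr),\\
R_t=\alpha_t\ind_{\{\zeta_t\ge\tau\}} .
\end{gather*}
The cost and the value are
\[
J(\alpha)=\E\Bigl[\int_0^T\bigl(C_1\alpha_t+C_2\xi_t(1-R_t)\bigr)dt+c\sw(\alpha)\Bigr],
\qquad V=\inf_\alpha J(\alpha).
\]
Every path has finitely many switches. Freezing a control after its $m$-th
switch and letting $m\to\infty$ shows that it suffices to consider controls with
$\sw(\alpha)$ bounded, and we do so.

A grid $D=\{0=t_0<\dots<t_n=T\}$ has \emph{cells} $(t_k,t_{k+1}]$ and mesh $|D|$.
A \emph{grid control} is constant on each cell, so its value on $(t_k,t_{k+1}]$
is $\G_{t_k}$-measurable. The infimum of $J$ over grid controls is $V^D$. Clearly
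$V\le V^D$.

In \cite{btw}, $\xi_t=\ind_\F(X_t)$, where $\F\subset\R^d$ is the violation set
and
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0 .
\end{equation}
Here $W$ is a $(\G_t)$-Brownian motion, and the coefficients are Borel, Lipschitz
in $x$ and of linear growth. In that case $V^D$ is the value of the idealized
dynamic programming recursion and does not depend on the stochastic basis
\cite[Propositions 1 and 2]{btw}. The weak value in \cite{btw} is the infimum of
$V$ over bases. Our upper bounds on the error hold on each basis, so they pass to
this infimum, and our lower bounds hold for it a fortiori.

Put $V_*=C_1\E\int_0^T\xi_t\,dt$. Rearranging the integrand gives
\begin{equation}\label{eq:excess}
J(\alpha)-V_*=\E\Bigl[\int_0^T\bigl(C_1(\alpha-R)+C_1R(1-\xi)+(C_2-C_1)\xi(1-R)\bigr)dt+c\sw(\alpha)\Bigr].
\end{equation}
We call the expression in square brackets the \emph{excess}. All its terms are
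nonnegative.

\section{Error Bounds for the Discrete Problem}

\subsection{Randomized rounding of controls}

A control is On during successive \emph{periods} $(s_i,e_i]$, $i\ge1$, each
beginning with an activation. If $z_0>0$, they are preceded by an initial period
$[0,e_0]$. All endpoints are stopping times. Among the periods with $i\ge1$ and
$e_i-s_i>\tau$, let $n_0$ be the expected number with $e_i<T$, and $n_1\le1$ the
expected number with $e_i=T$.

The next proposition charges nothing for aborted warm-ups. The idea is to delay
each activation by $h$ on average, which pays for the later shutdown. Rounding
that preserves expectations is a standard device; see \cite{aq} for its use on
the number of active servers. Here it is applied to the activation times.

\begin{proposition}\label{prop:round}
If $|D|\le h$, then for every control $\alpha$,
\[
\mathcal E:=V^D-J(\alpha)-C_1h\ind_{\{z_0>0\}}\le h\Lambda,
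\qquad\text{where }\Lambda=C_2n_0+(C_2-C_1)n_1 .
\]
\end{proposition}

\begin{proof}
Let $\bar t$ be the smallest grid point that is at least $t$. For $u\in(0,1)$ and
$y\in(t_k,t_{k+1}]$, put $\pi_u(y)=t_{k+1}$ if $y-t_k>u(t_{k+1}-t_k)$, and
$\pi_u(y)=t_k$ otherwise. If $f$ is continuous and affine on each cell, then
\begin{equation}\label{eq:affine}
\int_0^1f(\pi_u(y))\,du=f(y).
\end{equation}
Set $y_i=(s_i+h)\wedge T$ and $s_i^u=\pi_u(y_i)$. If $y_i=T$, then $s_i^u=T$, and
otherwise $s_i^u\ge y_i-h=s_i$. Thus $s_i^u$ is a function of $s_i$ with
$s_i^u\ge s_i$, and hence a stopping time.

Replace $(s_i,e_i]$ by the possibly empty interval $(s_i^u,\bar e_i]$, and
$[0,e_0]$ by $[0,\bar e_0]$. The new intervals are disjoint, because
$\bar e_{i-1}\le\bar s_i\le s_i^u$. They define a grid control $\beta^u$ with
$\sw(\beta^u)\le\sw(\alpha)$. If two intervals touch, they merge, which can only
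increase $R$.

We compare costs period by period, averaging over $u$. The initial period costs
at most $C_1h$ more. By \eqref{eq:affine}, the mean length of the $i$-th new
period is
\[
(\bar e_i-y_i)^+\le e_i-s_i,
\]
so its running cost does not increase. If $e_i=T$, that cost decreases by exactly
$C_1(y_i-s_i)$. No operational time is lost if $e_i-s_i\le\tau$. Otherwise the
lost operational time lies in $[s_i+\tau,s_i^u+\tau]$, whose mean length is
$y_i-s_i\le h$. Such a period therefore costs at most $C_2h$ more, and at most
$(C_2-C_1)h$ more if $e_i=T$. Now use $V^D\le\int_0^1J(\beta^u)\,du$.
\end{proof}

\subsection{Relative and absolute error}

Rounding is expensive only for short periods, and short periods can be dropped
at little cost. Balancing these two options gives the constants in
\eqref{eq:rho}.

\begin{theorem}\label{thm:main}
For every demand process, all $\tau,c,z_0\ge0$ and every grid with $|D|\le h$,
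\begin{align}
V^D&\le\rho(h)\,V+C_1h\ind_{\{z_0>0\}},\label{eq:rel}\\
V^D-V&\le\Gamma(h)\,(T+2c/C_1)+C_1h\ind_{\{z_0>0\}}.\label{eq:abs}
\end{align}
\end{theorem}

\begin{proof}
Fix a control $\alpha$. Let $H$ be the expected amount that it pays for running
time and switches in the periods $i\ge1$, and let $L$ be their expected total
operational time. Then
\[
H\ge C_1L+K_0n_0+(C_1\tau+c)n_1 .
\]
Deleting these periods and extending the initial one to $\bar e_0$ gives a grid
control. Hence $\mathcal E\le C_2L-H$, and
\begin{equation}\label{eq:drop}
C_1\mathcal E\le(C_2-C_1)H-\Lambda',\qquad
\Lambda'=C_2K_0n_0+C_2(C_1\tau+c)n_1 .
\end{equation}

By \eqref{eq:K}, $\Lambda'\ge K\Lambda$. Multiply \eqref{eq:drop} by $h$ and use
$h\Lambda\ge\mathcal E$ to get
\[
(K+C_1h)\mathcal E\le(C_2-C_1)hH\le(C_2-C_1)hJ(\alpha).
\]
Taking the infimum over $\alpha$ proves \eqref{eq:rel}.

Since $n_1\le1$, we also have $\Lambda'\ge K_0\Lambda-(C_2-C_1)c$. The same step
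now gives
\begin{equation}\label{eq:second}
(K_0+C_1h)\mathcal E\le(C_2-C_1)h(H+c).
\end{equation}
No control is operational before time $(\tau-z_0)^+$. Let $H_0$ be the expected
penalty for demand before that time. Then $H+H_0\le J(\alpha)$, and staying On
shows that $V^D\le C_1T+c+H_0$. Thus $H\le C_1T+c-\mathcal E$. Inserting this in
\eqref{eq:second} yields
\[
(K_0+C_2h)\mathcal E\le(C_2-C_1)h(C_1T+2c),
\]
which proves \eqref{eq:abs}.
\end{proof}

\section{Optimality of the Constants}

Throughout this section $z_0=0$. A \emph{Gaussian model} is a model
\eqref{eq:sde} with $d=1$ in which $b$ and $\sigma$ are bounded functions of time
alone, $X_t$ has a density for $t>0$, and $\F$ is a finite union of open
intervals with disjoint closures. The assumptions of \cite{btw} on $X$ and $\F$
hold for these models. In our examples, $\sigma$ is concentrated just after the
grid points.

\subsection{Reduction to finite models}

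A \emph{finite model} on $D$ consists of independent random variables
$U_0,\dots,U_{n-1}$, each with finitely many values, and a demand of the
following form. Each cell $(t_k,t_{k+1}]$ is split into finitely many fixed
intervals, and on each of them $\xi$ is constant and is a function of
$U_0,\dots,U_k$. An \emph{uninformed} rule chooses the action on that cell as a
function of $U_0,\dots,U_{k-1}$. An \emph{informed} rule may also use $U_k$. We
denote their optimal costs by $\overline V$ and $\underline V$.

\begin{proposition}\label{prop:transfer}
For every finite model there is a sequence of Gaussian models, with the same
horizon and grid, along which $\liminf V^D\ge\overline V$ and
$\limsup V\le\underline V$. If the finite model has positive expected total
demand, then also $\liminf V>0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Demand that an uninformed rule cannot exploit}

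Fix $r\ge0$ with $(C_2-C_1)r\le K_0$, and put
\[
\ell=\frac{K_0+C_2h}{C_2-C_1},\qquad p=\frac{C_1h}{2c+C_2h},\qquad
q=\frac h{\ell-r},\qquad\gamma=(1-q)C_2-C_1 .
\]
Then $0<p\le C_1/C_2$ and $0<q\le1-C_1/C_2$, so $\gamma\ge0$. Direct computation
gives
\begin{equation}\label{eq:ties}
(C_2-C_1)r+\frac{\gamma h}q=K_0,\qquad K_0+C_1\ell=C_2(\ell-h).
\end{equation}

A \emph{round} begins with waiting cells of length $h$. In each of them a coin
with success probability $p$ is tossed, until the first success occurs, say in
the cell $(s,s+h]$. Put $e_*=s+h+\tau+r$. We require the grid points from $e_*$
onwards to be $e_*,e_*+h,e_*+2h,\dots$. In the cells after $e_*$, coins with
success probability $q$ are tossed, until the first success occurs, say in
$(e,e+h]$. The round ends at $e+h$. During the round, demand is present exactly
on $(s+\tau,e]$, an interval of mean length $r+h/q=\ell$. We also allow a
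\emph{single-trial} round, which has only one waiting cell and ends there if the
coin fails.

The variable $U_k$ consists of one coin of each kind. We construct rounds on
$[0,\infty)$ and extend controls by Off after $T$. The \emph{gain} of a rule on a
set of cells is $\int(C_2\xi R-C_1\alpha)\,dt$ over these cells, minus $2c$ for
each activation at their left endpoints. Thus
\begin{equation}\label{eq:gain}
J(\alpha)=C_2\E\int_0^T\xi_t\,dt-\E[\text{total gain}]-c\,\P(\alpha_T=1).
\end{equation}
The informed rule that is On exactly during $(s,e]$ serves all demand. By
\eqref{eq:ties}, it pays on average at most $C_2(\ell-h)$ per demand interval.

\begin{lemma}\label{lem:round}
Given the earlier rounds, the expected gain of any uninformed rule during a round
is at most zero.
\end{lemma}

\begin{proof}
Let $\pi$ be the probability that a waiting coin succeeds and the rule is On in
that cell. The action in a waiting cell is independent of its coin, so the
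expected running cost of the waiting cells is $C_1h\pi/p=(2c+C_2h)\pi$. Modify
the rule to be Off in all waiting cells. This saves that running cost. It causes
a loss only if the rule was On in $(s,s+h]$. In that case it adds at most one
activation and loses service only within $[s+\tau,s+\tau+h]$. The expected gain in
the round therefore does not decrease.

Condition on the coins up to the cell $(s,s+h]$ and on all later coins that play
no role in determining $e$. Before $e+h$, the rule learns only that the round has
not ended. It therefore runs a deterministic family of periods $(a,a']$ with
$a\ge s+h$, cut off at $e+h$. It suffices to show that each has nonpositive
expected gain.

This is clear if $a'\le a+\tau$. Otherwise the gain is nonpositive on
$\{e+h\le a+\tau\}$, so its expectation is at most
\[
-K_0\,\P(e+h>a+\tau)+\int_{a+\tau}^{a'}\E\bigl[(C_2\xi_t-C_1)\ind_{\{t\le e+h\}}\bigr]dt .
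\]
The integrand equals $C_2-C_1$ for $t\le e_*$, and it equals $\gamma(1-q)^j$ on
$(e_*+jh,e_*+(j+1)h]$. If $a+\tau<e_*$, then $a+\tau\ge e_*-r$, and the expression
is at most $-K_0+(C_2-C_1)r+\gamma h/q=0$. If
$a+\tau\in[e_*+jh,e_*+(j+1)h)$ with $j\ge0$, it is at most
$(1-q)^j(-K_0+\gamma h/q)\le0$.
\end{proof}

\subsection{The exact worst case}

\begin{theorem}\label{thm:sharp}
Let $z_0=0$, $\tau,c\ge0$ and $h>0$.
\begin{enumerate}
\item The supremum of $V^D/V$ over all horizons, all grids with $|D|\le h$ and all
Gaussian models with $V>0$ equals $\rho(h)$.
\item Suppose that $(C_2-C_1)(h\lceil\tau/h\rceil-\tau)\le K_0$. On the uniform
grid of step $h$, the supremum of $V^D-V$ over Gaussian models is
$\Gamma(h)T+O(1)$ as $T=nh\to\infty$.
\end{enumerate}
Both statements also hold with all demand processes in place of Gaussian models.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main}. By Proposition~\ref{prop:transfer},
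it suffices to prove the lower bounds for $\overline V$ and $\underline V$ in
finite models.

For (2), take $r=h\lceil\tau/h\rceil-\tau$ and let independent rounds follow one
another. Their lengths have finite variance and mean
$h/p+\tau+\ell=C_2\ell/C_1$. By \eqref{eq:gain}, Lemma~\ref{lem:round} and the
renewal-reward theorem,
\[
\overline V\ge C_2\E\int_0^T\xi_t\,dt-c=C_1T+O(1),\qquad
\underline V\le\frac{\ell-h}{\ell}\,C_1T+O(1).
\]
Since $C_1h/\ell=\Gamma(h)$, this proves (2).

For (1), note that $\rho(h)$ is the larger of the numbers
$(K_i+C_2h)/(K_i+C_1h)$, $i=0,1$. We give an example for each.

For $i=0$, take $r=0$ and one single-trial round, with no demand afterwards. Use
a grid of mesh $h$ with $t_1=h$ whose points from $\tau+h$ onwards are
$\tau+h,\tau+2h,\dots$. If the round ends before $T-c/C_1$ and $\alpha_T=1$, then
after the round the rule either stays On or makes an activation. In both cases
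its gain after the round is at most $-c$, which offsets the last term of
\eqref{eq:gain}. Lemma~\ref{lem:round} therefore gives
$\overline V\ge pC_2\ell-o(1)$ as $T\to\infty$. On the other hand
$\underline V\le pC_2(\ell-h)$, and $\ell/(\ell-h)=(K_0+C_2h)/(K_0+C_1h)$.

For $i=1$, put $\ell_1=h+K_1/C_2$, so that $(C_2-C_1)(\ell_1-h)=C_1\tau+c$. Take
$T=\tau+\ell_1$ and a grid of mesh $h$ with $t_1=h$. With probability $p$, decided
by $U_0$, demand is present on $(\tau,T]$, and otherwise there is none. We compare
uninformed rules with staying Off. Serving any demand requires an activation and
a warm-up, which cost $C_1\tau+c$. A rule that is Off in the first cell serves for
at most $\ell_1-h$ time units, so it saves nothing. A rule that is On in the first
cell saves at most $(C_2-C_1)h$ if there is demand, and loses at least $C_1h$
otherwise. Its expected saving is at most $(pC_2-C_1)h\le0$. Hence
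\[
\overline V=pC_2\ell_1=p(K_1+C_2h),\qquad
\underline V\le p(c+C_1T)=p(K_1+C_1h).\qedhere
\]
\end{proof}

\section{Convergence Rate for a Fixed Diffusion Model}

The extremal models above depend on the grid. We now fix the demand and follow
the error as $h$, $\tau$ and $c$ vary. Put
\[
\lambda=h+\tau+c .
\]
The letters $C$ and $\kappa$ denote positive constants that may change from line
to line and never depend on $h,\tau,c$ or $z_0$.

\subsection{The upper bound}

Let $\omega(s)=\E\int_0^{(T-s)^+}|\xi_{t+s}-\xi_t|\,dt$. We combine
Proposition~\ref{prop:round} with the usual sample-and-hold comparison for small
switching costs, as used for instance in \cite[Proposition 5.2]{hj}.

\begin{proposition}\label{prop:upper}
Suppose that $\omega(s)\le As^\vartheta$ for all $s>0$, with $0<\vartheta\le1$.
Then every grid with $|D|\le h$ satisfies
\[
V^D-V_*\le C(\lambda+\lambda^\vartheta),\qquad
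V^D-V\le Ch\,(1+\lambda^{\vartheta-1}),
\]
where $C$ depends only on $A$, $C_1$ and $C_2$.
\end{proposition}

\begin{proof}
For $u\in(0,\lambda)$, let $\alpha^u$ equal $0$ on $(0,u]$ and $\xi_{u+j\lambda}$
on $(u+j\lambda,u+(j+1)\lambda]$ for $j\ge0$. On average over $u$,
\[
\E\int_0^T|\alpha^u-\xi|\,dt\le\lambda+\frac1\lambda\int_0^\lambda\omega(s)\,ds,
\qquad\E\sw(\alpha^u)\le2+\frac{\omega(\lambda)}\lambda .
\]
Let $\beta$ be the grid control with value $\alpha^u_{t_k+}$ on $(t_k,t_{k+1}]$,
and let $R$ be its operational indicator. Then $\sw(\beta)\le\sw(\alpha^u)$,
$\int|\beta-\alpha^u|\le h\sw(\alpha^u)$ and $\int(\beta-R)\le\tau(\sw(\beta)+1)$.
The first claim now follows from \eqref{eq:excess}.

For any control $\alpha$, \eqref{eq:excess} gives
$(C_1\tau+c)(n_0+n_1)\le J(\alpha)-V_*$. By Proposition~\ref{prop:round},
\[
(C_1\tau+c)\mathcal E\le C_2h\,(J(\alpha)-V_*)\le C_2h\,(V^D-V_*-\mathcal E).
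\]
Thus $\mathcal E\le Ch(V^D-V_*)/\lambda$, which proves the second claim.
\end{proof}

For the diffusion \eqref{eq:sde}, the hypothesis holds with $\vartheta=1/2$ if
$\sigma$ is bounded and
\begin{equation}\label{eq:layer}
\E\int_0^T\ind_{\{\dist(X_t,\partial\F)\le y\}}\,dt\le Cy\qquad\text{for all }y>0 .
\end{equation}
Indeed, $\E[|X_{t+s}-X_t|^2\mid\G_t]\le Cs$ on $\{|X_t|\le s^{-1/2}\}$, and the
complement of this event has probability at most $Cs$. Chebyshev's inequality
gives, for $s\le T$,
\[
\omega(s)\le Cs+\E\int_0^T\min\Bigl\{1,\frac{Cs}{\dist(X_t,\partial\F)^2}\Bigr\}dt\le C\sqrt s .
\]

\subsection{Forecast-tracking dynamics}

From now on we use the dynamics of \cite[Section 5]{btw}, in any dimension:
\begin{equation}\label{eq:ou}
X_t=\mu(t)+Y_t,\qquad dY_t=-\Theta Y_t\,dt+\sigma\,dW_t .
\end{equation}
The forecast $\mu$ is Lipschitz, $Y_0$ is deterministic, $\Theta$ is a constant
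diagonal matrix and $\sigma$ is a constant invertible matrix. If $\partial\F$ is
contained in finitely many Lipschitz graphs, integrating the Gaussian density
across each graph gives $\P(\dist(X_t,\partial\F)\le y)\le Cy/\sqrt t$. Then
\eqref{eq:layer} holds. This includes the complement of a rectangle.

For the lower bound we make two further assumptions. Vectors are ordered
coordinatewise, and $\one=(1,\dots,1)$.
\begin{itemize}
\item[(A1)] $\F$ is open, $\emptyset\ne\F\ne\R^d$, and $\F$ is increasing: if
$x\in\F$ and $x'\ge x$, then $x'\in\F$.
\item[(A2)] For a fixed $\iota>0$,
\[
T\ge\tau+\max\Bigl\{\frac c{C_1},\frac{C_1\tau+c}{C_2-C_1}\Bigr\}+\iota .
\]
\end{itemize}
Under (A1), the function $x\mapsto\inf\{v:x+v\one\in\F\}$ is finite and Lipschitz,
so $\partial\F$ is a Lipschitz graph in the direction $\one$. Assumption (A2)
leaves time for an activation and a shutdown to pay off, and it bounds $\tau$ and
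$c$. Constants may now depend on $\iota,T,C_1,C_2,\F$ and the data in
\eqref{eq:ou}.

We use $M_t=e^{\Theta t}Y_t$ as the state. It has independent centered Gaussian
increments, and the covariance of $M_t-M_s$ has eigenvalues between $\kappa(t-s)$
and $C(t-s)$. Moreover $\xi_t=\chi_t(M_t)$, where
$\chi_t(x)=\ind_\F(\mu(t)+e^{-\Theta t}x)$ is nondecreasing in $x$. We write $V^h$
for $V^D$ on the uniform grid of step $h$.

We shall show that the optimal grid control makes at least $\kappa/\sqrt\lambda$
shutdowns on average, and that halving the step saves at least $\kappa h$ per
shutdown on average.

\subsection{Structure of the discrete feedback control}

Consider a uniform grid $s_j=j\delta$, $0\le j\le m$, with $\delta\le1$. Write
$\E_{j,x}$ for expectation given $M_{s_j}=x$, and
$P_{j,i}f(x)=\E_{j,x}f(M_{s_i})$. Let $V_j(x,z)$ be the optimal cost on this grid
from state $x$ and clock $z\in[0,\infty]$ at time $s_j$. Let $Q_j^0$ and $Q_j^1$
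be the optimal costs when the first action is Off or On, so that
$V_j=Q_j^0\wedge Q_j^1$. Define
\[
\phi_j=Q_j^0-Q_j^1,\qquad w_j(x,z)=c+V_j(x,0)-V_j(x,z)\quad(z>0).
\]
We have $V_j=Q_j^0-\phi_j^+$, and $Q_j^0(x,z)=c+Q_j^0(x,0)$ for $z>0$. The dynamic
programming recursion therefore becomes $w_m=c$ and
\begin{align}
\phi_j(x,z)&=-2c\ind_{\{z=0\}}-C_1\delta
+C_2\E_{j,x}\int_{s_j}^{s_{j+1}}\xi_t\ind_{\{z+t-s_j\ge\tau\}}\,dt\notag\\
&\qquad+\E_{j,x}w_{j+1}(M_{s_{j+1}},z+\delta),\label{eq:phi}\\
w_j(x,z)&=\phi_j(x,z)^+-\phi_j(x,0)^+ .\label{eq:w}
\end{align}
All operational clock values are equivalent to $z=\infty$. We abbreviate
$\phi_j(x)=\phi_j(x,\infty)$ and $w_j(x)=w_j(x,\infty)$. The first lemma is an
instance of the method of increasing differences \cite{topkis}.

\begin{lemma}\label{lem:mono}
The functions $\phi_j(x,z)$ and $w_j(x,z)$ are nondecreasing in $x$ and $z$, and
$w_j(x,z)\ge0$. Moreover $|w_j(x)-P_{j,j+1}w_{j+1}(x)|\le2C_2\delta$.
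\end{lemma}

\begin{proof}
We show by backward induction that $w_j(\cdot,z)$ and
$w_j(\cdot,z')-w_j(\cdot,z)$ are nonnegative and nondecreasing for $0<z\le z'$.
This holds for $j=m$. Suppose it holds for $j+1$. By \eqref{eq:phi}, for
$0\le z\le z'$ the function $\phi_j(\cdot,z)$ is nondecreasing, and
$\phi_j(\cdot,z')-\phi_j(\cdot,z)$ is nonnegative and nondecreasing. For $v\ge0$,
the quantity $(u+v)^+-u^+$ is nonnegative and nondecreasing in both $u$ and $v$.
So \eqref{eq:w} completes the induction.

By \eqref{eq:phi} and $w_{j+1}\ge0$, we have
$|\phi_j(x)^+-P_{j,j+1}w_{j+1}(x)|\le C_2\delta$. Now take an optimal control from
$(x,0)$ and set it to Off in the first cell. This does not increase the number of
switches, and it loses at most $\delta$ units of operational time. Hence
$\phi_j(x,0)^+=Q_j^0(x,0)-V_j(x,0)\le C_2\delta$, and \eqref{eq:w} gives the last
claim.
\end{proof}

The next lemma is a discrete counterpart of the quadratic growth estimate for the
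parabolic obstacle problem; compare \cite[Proposition 2.4]{lindgren}.

\begin{lemma}\label{lem:growth}
For all $j,x,y$, we have $w_j(y)\le C\bigl(w_j(x)+\delta+|x-y|^2\bigr)$, with $C$
independent of $\delta$.
\end{lemma}

\begin{proof}
Extend $M$ beyond $T$ by Brownian increments and put $w_i=c$ for $i>m$. The
functions $f_i=w_i-P_{i,i+1}w_{i+1}$ satisfy $|f_i|\le2C_2\delta$ and vanish for
$i\ge m$. Let $k\ge1$ be the smallest integer with
$\varrho:=\sqrt{k\delta}\ge|x-y|$, so that $\varrho^2\le\delta+|x-y|^2$. Set
\[
g=P_{j+k,j+2k}w_{j+2k}=c+\sum_{i\ge j+2k}P_{j+k,i}f_i .
\]
Then $g\ge0$ and $|w_j-P_{j,j+k}g|\le C\varrho^2$. Differentiating the Gaussian
kernels gives
\[
|\nabla^3g|\le C\sum_{i\ge k}\delta\,(i\delta)^{-3/2}\le C/\varrho .
\]
Hence there is a polynomial $\Pi$ of degree at most two with
$|g(x+\varrho v)-\Pi(v)|\le C\varrho^2|v|^3$ for all $v$. Put
$Z=(M_{s_{j+k}}-M_{s_j})/\varrho$. Since $g\ge0$,
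\[
\E|\Pi(Z)|\le\E g(x+\varrho Z)+C\varrho^2\le w_j(x)+C\varrho^2 .
\]
The density of $Z$ is at least $\kappa$ on the unit ball. So all coefficients of
$\Pi$ are bounded by $C(w_j(x)+\varrho^2)$. The claim follows from
$w_j(y)\le\E\,\Pi\bigl((y-x)/\varrho+Z\bigr)+C\varrho^2$.
\end{proof}

Put $\eta=\frac14\min\{C_1,C_2-C_1\}$. If a shutdown is nearly optimal at some
state, then it is strictly optimal one step earlier at slightly lower states.

\begin{lemma}\label{lem:back}
There is a constant $B$, independent of $\delta$, with the following property. If
$1\le j<m$, $|x|\le\delta^{-1/2}$ and $\phi_j(x)\le\eta\delta$, then
\[
\phi_{j-1}(y,z)\le-\eta\delta\qquad\text{for all }y\le x-B\sqrt\delta\,\one\text{ and all }z .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:phi} and $w_{j+1}\ge0$, some $t'\in[s_j,s_{j+1}]$ satisfies
\[
\E_{j,x}\chi_{t'}(M_{t'})\le(C_1+\eta)/C_2<1 .
\]
For a large constant $B_1$, the event $M_{t'}-M_{s_j}\ge-B_1\sqrt\delta\,\one$ has
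probability greater than $(C_1+\eta)/C_2$. By monotonicity,
$\chi_{t'}(x_1)=0$ for $x_1=x-B_1\sqrt\delta\,\one$. As $t$ ranges over
$[s_{j-1},s_{j+1}]$, the point $\mu(t)+e^{-\Theta t}x_1$ moves by at most
$C\delta(1+|x_1|)\le C\sqrt\delta$. Hence, for a larger constant $B_2$, the point
$x_2=x-B_2\sqrt\delta\,\one$ satisfies $\chi_t(x_2)=0$ for all these $t$.

By Lemma~\ref{lem:mono}, we may take $z=\infty$ and $y=x-B\sqrt\delta\,\one$, with
$B>B_2$. Start $M$ from $y$ at time $s_{j-1}$, and let $\Omega_0$ be the event that
$M_t\le x_2$ throughout $[s_{j-1},s_j]$. Its complement has probability at most
$Ce^{-\kappa(B-B_2)^2}$. On $\Omega_0$ there is no demand in this cell, and
$w_j(M_{s_j})\le w_j(x)\le\phi_j(x)^+\le\eta\delta$. On the complement we use
Lemma~\ref{lem:growth} and the Cauchy--Schwarz inequality. Then \eqref{eq:phi}
gives
\[
\phi_{j-1}(y)\le-C_1\delta+\eta\delta+C(1+B^2)e^{-\kappa(B-B_2)^2}\delta ,
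\]
which is at most $-\eta\delta$ for large $B$.
\end{proof}

\subsection{Counting shutdowns}

Take $\delta=h$ and $t_k=kh$, $0\le k\le n$. Let $\alpha$ be the optimal feedback
control that is On in $(t_k,t_{k+1}]$ exactly when
$\phi_k(M_{t_k},\zeta_{t_k})>0$. Define
\[
S_k=\{x:\phi_k(x)\le0\},\qquad I_k=R_{t_k},\qquad
O_k=I_k\ind_{\{M_{t_k}\in S_k\}},\qquad N=\E\sum_{k=1}^{n-1}O_k .
\]
The sets $S_k$ are decreasing, $I_{k+1}$ is $\G_{t_k}$-measurable, and $O_k$
indicates a shutdown from the operational regime. These shutdowns are the only
downward jumps of $R$. So the expected total number of jumps of $R$ is at most
$2N+3$.

\begin{lemma}\label{lem:count}
If $h\le\min\{1,\iota/7\}$, then $N\ge\kappa/\sqrt\lambda$. In particular, $N$ is
bounded away from zero.
\end{lemma}

\begin{proof}
We first treat small $\lambda$. Fix a unit ball centered on $\partial\F$. For
small $s$, the points $x\notin\F$ of this ball with $x+\sqrt s\,\one\in\F$ have
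volume at least $\kappa\sqrt s$. For $t\in[T/3,2T/3]$, the density of $X_t$ is at
least $\kappa$ on the ball. Given $X_t$ in the ball, the event
$X_{t+s}\ge X_t+\sqrt s\,\one$ has probability at least $\kappa$. Thus
$\omega(s)\ge\kappa\sqrt s$ for small $s$. On the other hand, \eqref{eq:excess} and
Proposition~\ref{prop:upper} give
\[
\omega(s)\le2\E\int_0^T|R-\xi|\,dt+s(2N+3)\le C\sqrt\lambda+s(2N+3).
\]
Take $s$ to be a large constant multiple of $\lambda$. This proves the claim for
$\lambda\le\lambda_0$, where $\lambda_0>0$ is a constant.

It remains to prove $N\ge\kappa$ in general. Put $\iota'=\iota/7$. Choose grid
points $u_1<u_2<u_3$ such that $u_1$, $u_2-u_1-\tau$ and $u_3-u_2$ all lie in
$[\iota',2\iota']$. By (A2),
\[
C_1(T-u_3)\ge c+C_1\iota',\qquad(C_2-C_1)(T-u_2)\ge C_1\tau+c .
\]
Let $\varepsilon>0$ be a small constant. If $a$ is a large constant, then given
$\G_{u_1}$ on $\{M_{u_1}\ge a\one\}$, demand is present throughout $[u_1,T]$ with
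probability at least $1-\varepsilon$. Comparison with staying On shows that the
conditional expected excess of $\alpha$ from $u_1$ onwards is then at most
$C_2\tau+c+\varepsilon C_1T$.

Consider a path with $\xi\equiv1$ on $[u_1,T]$ and $R\equiv0$ on $[u_1,u_2]$.
Unserved demand in $[u_1,u_2]$ contributes at least $(C_2-C_1)(\tau+\iota')$ to
its excess. In addition, the path contains either an activation after $u_1$ with a
complete warm-up, or no service after $u_2$. Each alternative contributes at least
$C_1\tau+c$. Its excess is thus at least $C_2\tau+c+(C_2-C_1)\iota'$. Since $\tau$
and $c$ are bounded, Markov's inequality shows, for small $\varepsilon$, that
$R\not\equiv0$ on $[u_1,u_2]$ with conditional probability at least $\kappa$. As
$\P(M_{u_1}\ge a\one)\ge\kappa$, the same holds unconditionally.

This event still has probability at least $\kappa$ after intersection with
$\{|M_{u_2}|\le C\}$ for large $C$. By independence of increments, we may further
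intersect it with $\{M_{u_3}\le-a'\one\}$, for any constant $a'$. For large $a'$,
staying Off after $u_3$ then has conditional expected cost at most
$c+C_1\iota'/2$. A path that is On throughout $(u_3,T]$ costs at least
$c+C_1\iota'$. By Markov's inequality, $\alpha$ is Off somewhere in $(u_3,T]$ with
conditional probability at least $\kappa$. On the resulting event, $O_k=1$ for some
$1\le k<n$.
\end{proof}

We must also exclude that most shutdowns follow an unusually large increment. Put
$Z_k=(M_{t_k}-M_{t_{k-1}})/\sqrt h$.

\begin{lemma}\label{lem:good}
There is a constant $l_0$ such that, for all sufficiently small $h$,
\[
\E\sum_{k=1}^{n-1}O_k\ind_{\{|Z_k|\le l_0,\ |M_{t_k}|\le h^{-1/2}\}}\ge N/2 .
\]
\end{lemma}

\begin{proof}
We first show that, for $l\ge1$,
\begin{equation}\label{eq:visits}
\sum_{k=1}^{n-1}\P\bigl(I_k=1,\ M_{t_k}-l\sqrt h\,\one\in S_k\bigr)\le Cl^3N .
\end{equation}
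Put $\Delta_0=I_1$ and $\Delta_i=I_{i+1}-I_i$ for $i\ge1$. Each $\Delta_i$ is
$\G_{t_i}$-measurable, and $\E\sum_i|\Delta_i|\le2N+4\le CN$ by
Lemma~\ref{lem:count}. Let $g_{i,k}$ be the density of $M_{t_k}-M_{t_i}$. The
measure $\P(I_k=1,\,M_{t_k}\in\cdot\,)$ has the smooth nonnegative density
\[
\psi_k(x)=\sum_{i<k}\E\bigl[\Delta_i\,g_{i,k}(x-M_{t_i})\bigr].
\]
Write $x=x'+v\one$ with $x'\perp\one$, and put
$\Psi_k(x')=\sup_v|\partial_v^2\psi_k(x'+v\one)|$. With $t=(k-i)h$ we have
$|\nabla^2g_{i,k}(x)|\le Ct^{-1-d/2}e^{-\kappa|x|^2/t}$. Therefore
\[
\sum_k\int\Psi_k(x')\,dx'\le C\sum_i\E|\Delta_i|\sum_{k>i}((k-i)h)^{-3/2}\le Ch^{-3/2}N .
\]
(For $d=1$ there is no integration in $x'$.) Let $a=l\sqrt h$. Bounding a second
difference and dropping the nonnegative term $\psi_k(x-2a\one)$ gives
\[
\psi_k(x)\le2\psi_k(x-a\one)+a^2\Psi_k(x').
\]
Since $S_k$ is decreasing, the layer $(S_k+a\one)\setminus S_k$ meets each line in
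the direction $\one$ in a $v$-interval of length at most $a$. Integrating over this
layer and adding the mass of $S_k$, we obtain
\[
\int_{S_k+a\one}\psi_k\le3\,\E O_k+Ca^3\int\Psi_k(x')\,dx' .
\]
Summing over $k$ proves \eqref{eq:visits}.

Now suppose that $O_k=1$, $|M_{t_k}|\le h^{-1/2}$ and $l<|Z_k|\le l+1$.
Lemma~\ref{lem:back} shows that
\begin{equation}\label{eq:prev}
M_{t_{k-1}}-(B+l+1)\sqrt h\,\one\in S_{k-1}.
\end{equation}
Since $I_k=1$, the following event $A_{k,l}$ occurs: either $\Delta_{k-1}=1$, or
else $k\ge2$, $I_{k-1}=1$ and \eqref{eq:prev} holds. This event belongs to
$\G_{t_{k-1}}$, so it is independent of $Z_k$. By \eqref{eq:visits},
$\sum_k\P(A_{k,l})\le Cl^3N$. Hence
\[
\E\sum_{k=1}^{n-1}O_k\ind_{\{|Z_k|>l_0,\ |M_{t_k}|\le h^{-1/2}\}}
\le CN\sum_{l\ge l_0}l^3e^{-\kappa l^2}\le N/4
\]
for a large integer $l_0$. Finally, bounded fourth moments give
$\sum_k\P(|M_{t_k}|>h^{-1/2})\le Ch$, which is at most $N/4$ for small $h$.
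\end{proof}

\subsection{The exact order}

\begin{theorem}\label{thm:ou}
Consider the model \eqref{eq:ou} under \textup{(A1)}, and fix $\iota>0$. There are
$\kappa,C,h_0>0$ such that
\[
\frac{\kappa\,h}{\sqrt{h+\tau+c}}\le V^h-V^{h/2}\le V^h-V\le\frac{C\,h}{\sqrt{h+\tau+c}}
\]
for all $h=T/n\le h_0$, all $z_0\ge0$ and all $\tau,c\ge0$ satisfying
\textup{(A2)}.
\end{theorem}

\begin{proof}
Since $\lambda$ is bounded, the last inequality is Proposition~\ref{prop:upper}
with $\vartheta=1/2$. The middle one follows from $V\le V^{h/2}$.

For the first, keep the control $\alpha$ and the variables $O_k,Z_k$ from the
previous subsection, but now let $\phi_j$ refer to the finer grid $s_j=j\delta$
with $\delta=h/2$. Telescoping the recursion on the finer grid along $\alpha$ gives
\[
V^h-V^{h/2}=\E\sum_{j=0}^{2n-1}r_j,\qquad
r_j=\begin{cases}
\phi_j(M_{s_j},\zeta_{s_j})^+,&\alpha_{s_j+}=0,\\
\phi_j(M_{s_j},\zeta_{s_j})^-,&\alpha_{s_j+}=1 .
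\end{cases}
\]
All $r_j$ are nonnegative. Condition on $M_{t_0},\dots,M_{t_n}$, which determine
$\alpha$, and consider an index $k$ counted in Lemma~\ref{lem:good}.

If $\phi_{2k}(M_{t_k})>\eta\delta$, then $r_{2k}>\eta\delta$. Otherwise
Lemma~\ref{lem:back} applies with $j=2k$ and $x=M_{t_k}$. The midpoint value
$M_{s_{2k-1}}$ is conditionally Gaussian. Its mean lies within $Cl_0\sqrt h$ of
$M_{t_k}$, and its covariance has eigenvalues between $\kappa h$ and $Ch$. With
conditional probability at least $\kappa$, we therefore have
$M_{s_{2k-1}}\le M_{t_k}-B\sqrt\delta\,\one$. Since $\alpha$ is On in
$(t_{k-1},t_k]$, this implies $r_{2k-1}\ge\eta\delta$.

In both cases the conditional expectation of $r_{2k-1}+r_{2k}$ is at least
$\kappa h$. Lemmas~\ref{lem:good} and~\ref{lem:count} now give
$V^h-V^{h/2}\ge\kappa hN\ge\kappa h/\sqrt\lambda$.
\end{proof}

\section{Conclusion}

The convergence theorem of \cite{btw} holds in a quantitative form for every
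exogenous demand process. The error is of first order as soon as the warm-up time
or the switching cost is positive, and for a plant that starts Off the worst
possible cost ratio is exactly $\rho(h)$.

Under the assumptions of Theorem~\ref{thm:ou}, the error has exact order $\sqrt h$
while $h\ge\tau+c$, and exact order $h/\sqrt{\tau+c}$ for smaller $h$. In the same
setting, the difference $V^h-V^{h/2}$ of two discrete values estimates the true
error up to a factor independent of $h$, $\tau$ and $c$.

We have not proved the lower bound for two-sided comfort regions, nor the
optimality of $\Gamma(h)$ for the coarse steps excluded in
Theorem~\ref{thm:sharp}(2). As in \cite{btw}, the results concern the idealized
recursion and do not include regression error.

\appendix

\section{Proof of Proposition~\ref{prop:transfer}}\label{app}

We store the variables $U_k$ at successively finer scales of one Gaussian process.
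The finite model is fixed, and all limits are taken as $\varepsilon\to0$.

Let $\sigma(t)=\varepsilon^{2k-1/2}$ on $(t_k,t_k+\varepsilon]$ for $0\le k<n$, and
$\sigma(t)=0$ elsewhere. Put $Y_t=\int_0^t\sigma\,dW$. Its increment over
$(t_k,t_k+\varepsilon]$ has standard deviation $\varepsilon^{2k}$. Choose a
right-continuous $1$-periodic step function $f_k$ that maps the uniform law on
$[0,1)$ to the law of $U_k$. Define
\[
u_k(y)=f_k(y/\varepsilon^{2k+1}),\qquad U_k'=u_k(Y_{t_k+\varepsilon}).
\]
Given $\G_{t_k}$, the variable $Y_{t_k+\varepsilon}/\varepsilon^{2k+1}$ is Gaussian
with variance $\varepsilon^{-2}$. The conditional law of its fractional part tends
to the uniform law in total variation, uniformly in the conditioning. So the
conditional law of $U_k'$ tends uniformly to the law of $U_k$. For fixed $t>t_k$,
the variable $(Y_t-Y_{t_k+\varepsilon})/\varepsilon^{2k+1}$ has standard deviation
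$O(\varepsilon)$. Since $f_k$ has finitely many jumps per period,
\begin{equation}\label{eq:read}
\P\bigl(u_k(Y_t)=U_k'\bigr)\to1 .
\end{equation}

Let $\xi'$ be the demand of the finite model evaluated at $(U_k')$. Number the
finitely many time intervals in its definition by $i$. Let $A_i$ be the interior of
the set of $y\in(-1/\varepsilon,1/\varepsilon)$ for which the values
$u_0(y),u_1(y),\dots$ produce demand on the $i$-th interval. Set
\[
\F=\bigcup_i\,(3i/\varepsilon+A_i).
\]
Choose a Lipschitz function $\mu$ that equals $3i/\varepsilon$ on the $i$-th
interval, except during its first $\varepsilon$ time units. Then $X=\mu+Y$ and $\F$
form a Gaussian model. For $t>0$, the variable $Y_t$ has a density and
$\P(|Y_t|<1/\varepsilon)\to1$. By \eqref{eq:read} and dominated convergence,
\[
\E\int_0^T|\ind_\F(X_t)-\xi'_t|\,dt\to0 .
\]
Replacing $\ind_\F(X)$ by $\xi'$ thus changes the cost by $o(1)$, uniformly over
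controls.

Consider a grid control for the demand $\xi'$. Its action in $(t_k,t_{k+1}]$ is
$\G_{t_k}$-measurable, and the conditional law of $U_k'$ is uniformly within $o(1)$
of the law of $U_k$. So each of the $n$ Bellman inequalities of the uninformed
finite problem holds along this control up to an error $o(1)$. Summing them gives
$V^D\ge\overline V-o(1)$.

Next take an optimal informed rule, evaluate it at $(U_k')$, and carry out each
action $\varepsilon$ time units late. This is an adapted control with at most $n$
switches. The delay changes $\alpha$ and $R$ only for a time $O(\varepsilon)$, so
$V\le\underline V+o(1)$. Finally, $V\ge V_*$ by \eqref{eq:excess}, and $V_*$ tends
to $C_1$ times the expected total demand of the finite model. This proves the last
assertion. \qed

\end{document}
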